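# Multiscale polling and a local progressive barrier for derivative-free nonlinear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Audet and Dennis for mesh adaptive direct search with a progressive barrier (MADS-PB) gives Clarke stationarity under three hypotheses: a nonempty hypertangent cone, a dense set of refining directions, and an external constraint qualification. We give deterministic POLL and SEARCH rules that fit within MADS-PB and add at most three trial points per iteration. Assume that the trial points are bounded and that the functions are locally Lipschitz. The lengths of the added steps then tend to zero.

With the POLL rule, the second and third hypotheses are unnecessary. The first weakens to an interior corkscrew condition, and every refined point at which it holds is Fréchet stationary. With the SEARCH rule, every accumulation point of the search centers at which the unrelaxable constraints satisfy the corkscrew condition is a local minimizer of the constraint violation and, if feasible, a local minimizer of the problem. The relaxable constraints may be equalities and need no constraint qualification. We also prove that no deterministic method can extend this last guarantee to all continuous constraints, or converge to a solution on every feasible convex Lipschitz problem.

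**Keywords:** Mesh adaptive direct search, progressive barrier, constraint qualification, equality constraints, local optimality.

## 1 Introduction

In [5], Audet and Dennis introduced the mesh adaptive direct search (MADS) algorithms, which handle constraints by discarding infeasible points. Their progressive barrier version, MADS-PB [6], can start from an infeasible point. It addresses the problem

$$\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in X: c_j(x)\le 0,\ j=1,\dots,m\},\tag{1}$$

where $X\subseteq\mathbb R^n$ and $f,c_j:X\to\mathbb R\cup\{\infty\}$. The *closed*, or unrelaxable, constraints define $X$. The *open* constraints $c_j\le0$ may be violated during the run, by an amount measured by a function $h$.

The main result of [6], Theorem 3.12, concerns infeasible iterates that approach a feasible point $\hat x$. It shows that the algorithm then produces feasible iterates, and gives conditions under which their limit is Clarke stationary. Besides boundedness and Lipschitz continuity, it uses a nonempty hypertangent cone $T^H_\Omega$, density of the refining directions, and the following external constraint qualification on the Clarke derivative $h^\circ$.

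**A3:** $T^H_\Omega(\hat x)\neq\emptyset$, and each $v\in T^H_\Omega(\hat x)$ satisfies $h^\circ(x;v)<0$ at all infeasible $x\in X$ close enough to $\hat x$.

Example 3.7 of [6] shows that A3 cannot simply be deleted for all instances of MADS-PB.

The progressive barrier has since been carried over to trust-region methods [4] and to mesh-free direct search [7]. For nonsmooth inequality constraints, an exact penalty method reaches Clarke–KKT points under a condition of Mangasarian–Fromovitz type [8]. A recent penalty-interior point version of MADS [3] has feasibility results for general constraints, and Clarke stationarity results for inequalities.

Stronger conclusions have been obtained by exploring at a distance that does not tend to zero. Random exploration gives directional stationarity for structured objectives on convex sets [9]. The work closest to ours is the covering step of Audet, Bouchet and Bourdin [2]. It makes the trial points dense in a ball of fixed radius around each refined point, and so gives local optimality, even for some discontinuous objectives. Its theorem requires a feasible start and a feasible set contained in the closure of its interior, which excludes ordinary equality constraints.

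We strengthen the theorem of [6] by using the freedom that MADS-PB leaves in its two steps. All added steps have vanishing length. For bounded trial points and locally Lipschitz functions, the results are as follows.

- One extra poll point per frame removes both A3 and the density hypothesis. The hypertangent condition is replaced by a weaker one, which we call thickness. Under it, refined points are Fréchet stationary, which is stronger than Clarke stationary (Theorems 3.7 and 3.8).
- One extra search point per iteration removes every qualification on the open constraints. Each accumulation point of the search centers at which $X$ is thick is a local minimizer of $h$ and, if feasible, a local minimizer of (1) (Theorem 3.10). Near a sharp minimizer, a suitable parameter choice needs only polylogarithmically many of these search points (Proposition 3.12).
- For deterministic methods, the second result cannot be extended to all continuous constraints, and it cannot be upgraded to convergence of the whole sequence (Theorems 4.1 and 4.2).

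Several ingredients are borrowed. Sampling in the gaps left by earlier trial points comes from [2]. Ranking points by an optimistic value is the principle of Lipschitz global optimization [15, 17] and of optimistic partition methods [13]; see [16] for a general study of the limit points of partition methods. Retaining regions whose feasibility is undecided is standard in branch and bound [10]. Global guarantees for such methods rest on valid bounds for the functions, or on everywhere dense sampling as in [12]. Our contribution is to tie both the sampling radius and the barrier threshold to the resolution already reached around each point. No Lipschitz constant has to be known, and no ball of fixed radius has to be filled.

Section 2 presents the two rules and Section 3 analyzes them. Section 4 proves the two impossibility results, and Section 5 discusses the scope of the analysis.

## 2 A MADS-PB algorithm with probes and a local barrier

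Throughout, $\|\cdot\|$ is the maximum norm, $B_r(x)$ is the corresponding open ball, and $\mathbb N=\{0,1,\dots\}$. Let $W_k$ be the finite set of points tried before iteration $k$, including those discarded for lying outside $X$. The points at which the functions have been evaluated form the set $V_k=W_k\cap X$. A *trial point* is an element of $\bigcup_k W_k$.

### 2.1 The MADS-PB framework

We recall the algorithm of [6], with its default mesh. Put $h(x)=\sum_j\max\{c_j(x),0\}^2$ on $X$ and $h=\infty$ elsewhere. MADS-PB uses $h$ only through comparisons, so one may equally take $h$ to be the square root of this sum. Our results hold for either choice.

Iteration $k$ has up to two incumbents. The feasible one, $x_k^F$, minimizes $f$ over $V_k\cap\Omega$. The infeasible one, $x^I_k$, minimizes $f$ among the points of $V_k\setminus\Omega$ that are undominated in the pair $(h,f)$ and satisfy $h\le h_k^{\max}$.

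All new points lie on the mesh $V_k+\Delta_k^m\mathbb Z^n$. The SEARCH step tries finitely many of them. The POLL step tries a *frame* around each incumbent $x$, that is, finitely many points $x+\Delta_k^m d$, with $d\in\mathbb Z^n\setminus\{0\}$, within distance $\Delta_k^p$ of $x$. The poll size may be chosen freely, provided that for every infinite $K\subseteq\mathbb N$,

$$\lim_{k\in K}\Delta_k^m=0\iff\lim_{k\in K}\Delta_k^p=0.\tag{2}$$

An iteration is *dominating* if it lowers the best feasible value or finds an infeasible point that dominates $x_k^I$. Failing that, it is *improving* if some point of $V_{k+1}$ has $0<h<h(x_k^I)$. Otherwise it is *unsuccessful*. The mesh size is then multiplied by an integer power of a fixed rational $\tau>1$. The exponent comes from a fixed finite range and is nonnegative, zero or negative in the three respective cases. After an improving iteration, the threshold $h^{\max}_{k+1}$ is the largest value of $h$ on $V_{k+1}$ below $h(x_k^I)$. After any other iteration it is $h(x_k^I)$, read as $\infty$ if there is no infeasible incumbent.

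The POLL step may be skipped or interrupted only after a success. These rules have the following consequence.

**(U)** At an unsuccessful iteration $k$, the whole frame of each existing incumbent is tried. If $x_k^I$ exists, then $h(x_k^I)\le h(w)$ for all $w\in V_k\setminus\Omega$.

We keep the first two assumptions of [6].

**A1:** Some $x_0\in V_0$ has $f(x_0)<\infty$ and $h(x_0)<h_0^{\max}$.

**A2:** The set $V=\bigcup_kV_k$ is bounded.

### 2.2 Depth and gaps

Fix a nonincreasing sequence of positive numbers $\sigma_i$, $i\in\mathbb N$, such that

$$\sigma_i\to0\qquad\text{and}\qquad 2^i\sigma_i\to\infty.\tag{3}$$

Two examples are $\sigma_i=(i+1)2^{-i}$ and $\sigma_i=1/(i+1)$.

A *cell of level $i$* is a cube $2^{-i}(a+[0,1)^n)$ with $a\in\mathbb Z^n$. It is *empty* at iteration $k$ if it does not meet $W_k$. We use two elementary facts. A ball of radius at least $2^{-i}$ contains a cell of level $i$, namely the one containing its center. If $\Delta\le2^{-i}$, then every cell of level $i$ meets every translate of $\Delta\mathbb Z^n$.

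**Definition 2.1** *The depth $\ell_k(x)$ of a point $x$ is the least $i$ for which some cell of level $i$ meets $B_{\sigma_i}(x)$ and is empty at iteration $k$. Any such cell of level $\ell_k(x)$ is called a gap for $x$.*

The depth is finite, because $W_k$ is finite while the number of cells of level $i$ meeting $B_{\sigma_i}(x)$ tends to infinity by (3). It is nondecreasing in $k$, and computing it requires no function evaluation. Every point of a gap of level $i$ is within $\sigma_i+2^{-i}$ of $x$.

### 2.3 The POLL step: one probe per frame

Start from any rule for constructing frames, such as LTMADS [5], whose poll size $\bar\Delta_k^p$ satisfies (2).

**Definition 2.2 (Multiscale polling)** *Whenever the POLL step is executed, choose a gap $Q$ for each incumbent $x$. If $\Delta_k^m\le2^{-\ell_k(x)}$, add to the frame of $x$ a point of $Q\cap(x+\Delta_k^m\mathbb Z^n)$, called a probe of level $\ell_k(x)$. All probes are tried before the step may be interrupted. The poll size $\Delta_k^p$ is the largest of $\bar\Delta^p_k$ and the distances from the probes of iteration $k$, if any, to their frame centers.*

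### 2.4 The SEARCH step: a local barrier

The threshold $h_k^{\max}$ is the same at every point, so progress in one region can exclude another region that has barely been sampled. Our SEARCH uses a threshold that decreases only where the sampling has become finer.

**Definition 2.3 (Local barrier)** *Let $\eta_k(x)=\sigma_{\ell_k(x)}$. A point $x\in V_k$ is admissible if $h(x)\le\eta_k(x)$. If there are admissible points, a search center is a minimizer of $f-\eta_k$ among them. Otherwise it is a minimizer of $h-\eta_k$ over $V_k$.*

The *local barrier search* proceeds in rounds $t=0,1,\dots$, and round $t$ begins at an iteration $k_t$, with $k_0=0$. At that iteration, choose a search center $z_t$ and a gap $Q_t$ for it, and let $i_t=\ell_{k_t}(z_t)$. At the first iteration $k\ge k_t$ with $\Delta_k^m\le2^{-i_t}$, begin the SEARCH step by trying one point of $Q_t\cap(z_t+\Delta_k^m\mathbb Z^n)$. This ends the round, and $k_{t+1}=k+1$.

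> **MADS-PB WITH MULTISCALE POLLING**
>
> - **INITIALIZATION:** Initialize MADS-PB and choose $\{\sigma_i\}$ satisfying (3).
> - **INCUMBENTS:** Determine $x_k^F$ and $x_k^I$ as in Section 2.1.
> - **SEARCH:** If the local barrier search is used, begin or continue its current round. Then run any other search strategy.
> - **POLL:** Unless the step is skipped after a success, try the probes and then the other frame points.
> - **UPDATE:** Record all points tried, update $\Delta^m_k$ and $h_k^{\max}$ as in Section 2.1, and start iteration $k+1$.

## 3 Convergence analysis

All results in this section concern the algorithm above. The local barrier search is needed only where search centers are mentioned.

As in [6], a *refining subsequence* is a sequence of incumbents, all feasible or all infeasible, indexed by unsuccessful iterations along which $\Delta_k^p\to0$. The limit of a convergent refining subsequence is a *refined point*.

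Our geometric hypothesis is a local form of the interior corkscrew condition of potential theory [11].

**Definition 3.1** *A set $S$ is thick at $\hat x\in S$ if there are $\kappa\in(0,1]$ and $\rho>0$ such that $S\cap B_r(y)$ contains a ball of radius $\kappa r$ whenever $y\in S\cap B_\rho(\hat x)$ and $0<r<\rho$.*

Recall that $v\in T_S^H(\hat x)$ means that, for some $\varepsilon>0$, we have $y+sB_\varepsilon(v)\subseteq S$ for all $y\in S\cap B_\varepsilon(\hat x)$ and $0<s<\varepsilon$. Taking $s=r/(\|v\|+\varepsilon)$ shows that *a nonempty hypertangent cone implies thickness*, with $\kappa=\varepsilon/(\|v\|+\varepsilon)$ and $\rho=\min\{\varepsilon,\varepsilon^2\}$. The converse fails: $\{x\in\mathbb R^2:x_1x_2\ge0\}$ is thick at the origin and has no hypertangent vector there.

**Definition 3.2** *Let $p\ge1$. A point $\hat x\in S$ is stationary of order $p$ for $\varphi$ on $S$ if, for every $\varepsilon>0$,*

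$$\varphi(y)\ge\varphi(\hat x)-\varepsilon\|y-\hat x\|^p\quad\text{for all }y\in S\text{ close enough to }\hat x.$$

Order one is Fréchet stationarity. It gives $\varphi^\circ(\hat x;v)\ge0$ for every $v\in T_S^H(\hat x)$, since $\hat x+sv\in S$ for small $s>0$. This is the inequality from which Clarke stationarity is derived in [6]. If $\varphi$ is Lipschitz on a full neighborhood of $\hat x$, it gives the same inequality for every contingent direction, which [6] obtains for regular sets only. It is strictly stronger than Clarke stationarity, as $-|x|$ at the origin shows.

### 3.1 The trial points near a refined point

We first check that the algorithm is an instance of MADS-PB.

**Lemma 3.3** *Under A1 and A2, the distances from the probes to their frame centers tend to zero, and (2) holds.*

*Proof.* Fix $i$. An iteration that tries a probe of level $i$ puts a point in a previously empty cell of level $i$ that meets $V+B_{\sigma_0}(0)$. By A2, only finitely many cells of level $i$ meet this set, so there are finitely many such iterations. Since a probe of level $i$ is within $\sigma_i+2^{-i}$ of its center, the first claim follows. Hence $0\le\Delta_k^p-\bar\Delta_k^p\to0$, which gives (2). ■

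We may therefore use the basic property of the mesh: under A1 and A2, every instance of MADS-PB satisfies

$$\liminf_{k\to\infty}\Delta_k^m=0\tag{4}$$

(see [6, Section 3] and [5]). The mesh size decreases only at unsuccessful iterations, and by a bounded factor. Thus refining subsequences exist, and by A2 so do refined points.

Call a point $\hat x$ *saturated* if, for every $i\in\mathbb N$, each cell of level $i$ that meets $B_{\sigma_i}(\hat x)$ contains a trial point.

**Lemma 3.4** *Under A1 and A2, every refined point is saturated. If the local barrier search is used, then every round ends, $i_t\to\infty$, and every accumulation point of $\{z_t\}$ is saturated.*

*Proof.* Let $\{x_k\}_{k\in K}$ be a refining subsequence with limit $\hat x$. Suppose that $\ell_k(x_k)=i$ for infinitely many $k\in K$. For all large such $k$ we have $\Delta_k^m\le2^{-i}$, so a probe of level $i$ is tried, by (U). The proof of Lemma 3.3 shows that this happens only finitely often. Hence $\ell_k(x_k)\to\infty$ along $K$.

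Let $Q$ be a cell of level $i$ that meets the open ball $B_{\sigma_i}(\hat x)$. For large $k\in K$, it also meets $B_{\sigma_i}(x_k)$, and $\ell_k(x_k)>i$. So $Q$ is not empty at iteration $k$, and $\hat x$ is saturated.

Every round ends by (4). The cell $Q_t$ is empty when round $t$ begins and nonempty after it ends, so the cells $Q_t$ are distinct. They all meet $V+B_{\sigma_0}(0)$, so $i_t\to\infty$. The argument of the preceding paragraph now applies to any convergent subsequence of $\{z_t\}$. ■

**Lemma 3.5** *Let $\hat x$ be saturated and let $S$ be thick at $\hat x$, with constant $\kappa$. For all large $i$ and every $y\in S\cap B_{\sigma_i/2}(\hat x)$, there is a trial point $w\in S$ with $\|w-y\|<2^{-i}/\kappa$.*

*Proof.* Put $r=2^{-i}/\kappa$. By (3), $r\le\sigma_i/2<\rho$ for large $i$. Then $S\cap B_r(y)$ contains a ball of radius $2^{-i}$, and hence a cell of level $i$. This cell lies in $B_{\sigma_i}(\hat x)$, so it contains a trial point. ■

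### 3.2 Convergent refining subsequences: stationarity for $f$ and for $h$

The analysis in [6] compares a frame center with its own frame. We instead compare the limit point with trial points from the entire run.

**Lemma 3.6** *Let $\hat x$ be saturated, let $S$ be thick at $\hat x$, and let $\varphi$ be Lipschitz on $S$ near $\hat x$. Suppose that $\varphi(\hat x)\le\varphi(w)$ for all trial points $w\in S$ near $\hat x$. Then $\hat x$ is stationary of order $p$ for $\varphi$ on $S$, for every $p\ge1$ such that $2^i\sigma_i^p\to\infty$.*

*Proof.* Let $L$ be the Lipschitz constant. For $y\in S\setminus\{\hat x\}$ near $\hat x$, let $i$ be the largest index with $\|y-\hat x\|<\sigma_i/2$. Then $\|y-\hat x\|\ge\sigma_{i+1}/2$, and $i\to\infty$ as $y\to\hat x$. For $y$ close enough to $\hat x$, the point $w$ of Lemma 3.5 gives

$$\varphi(\hat x)-\varphi(y)\le\varphi(w)-\varphi(y)\le\frac{L\,2^{-i}}{\kappa}\le\frac{2^{p+1}L}{\kappa}\cdot\frac{\|y-\hat x\|^p}{2^{i+1}\sigma_{i+1}^p}.$$

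The last denominator tends to infinity as $y\to\hat x$. ■

**Theorem 3.7** *Assume A1 and A2. Let $p=1$, or more generally let $p\ge1$ satisfy $2^i\sigma_i^p\to\infty$.*

*(a) Let a feasible refining subsequence converge to $\hat x\in\Omega$. If $\Omega$ is thick at $\hat x$ and $f$ is Lipschitz on $\Omega$ near $\hat x$, then $\hat x$ is stationary of order $p$ for $f$ on $\Omega$.*

*(b) Let an infeasible refining subsequence converge to $\hat x\in X$. If $X$ is thick at $\hat x$ and $h$ is Lipschitz on $X$ near $\hat x$, then $\hat x$ is stationary of order $p$ for $h$ on $X$.*

*Proof.* In both cases $\hat x$ is saturated, by Lemma 3.4.

(a) Every feasible trial point $w$ belongs to $V_k$ for large $k$, and then $f(x_k^F)\le f(w)$. Passing to the limit gives $f(\hat x)\le f(w)$, so Lemma 3.6 applies.

(b) If $h(\hat x)=0$, then $\hat x$ minimizes $h$. Otherwise every trial point $w\in X$ near $\hat x$ is infeasible. By (U), $h(x_k^I)\le h(w)$ for all large $k$ in the subsequence. Thus $h(\hat x)\le h(w)$, and Lemma 3.6 applies again. ■

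With $\sigma_i=1/(i+1)$, the conclusions hold for all orders $p$ at once; compare the second-order analysis of MADS in [1].

### 3.3 An infeasible refining subsequence with a feasible limit

The next result takes the place of Theorem 3.12 of [6]. It assumes nothing about refining directions or about the behavior of $h$ outside $\Omega$, not even continuity.

**Theorem 3.8** *Assume A1 and A2. Suppose that an infeasible refining subsequence converges to a point $\hat x\in\Omega$ at which $\Omega$ is thick. Then every neighborhood of $\hat x$ contains a feasible trial point, and a convergent feasible refining subsequence exists.*

*Let $\hat x^F\in\Omega$ be the limit of any such subsequence. If $\Omega$ is thick at $\hat x^F$ and $f$ is Lipschitz on $\Omega$ near $\hat x^F$, then $\hat x^F$ is Fréchet stationary for (1).*

*Proof.* By Lemma 3.4, $\hat x$ is saturated. Lemma 3.5, with $S=\Omega$ and $y=\hat x$, gives the first claim. In particular, $x_k^F$ exists for all large $k$.

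Let $K$ index the given refining subsequence. Its iterations are unsuccessful and $\Delta_k^p\to0$ along $K$. So the points $x_k^F$, for large $k\in K$, form a feasible refining subsequence. By A2 it has a convergent subsequence. The last claim is Theorem 3.7(a). ■

In Example 3.7 of [6], the infeasible incumbents converge to the boundary point $0$ of $\Omega=(-\infty,0]$ and no feasible point is ever found. Since $\Omega$ is thick at $0$, multiscale polling rules out this behavior, whatever SEARCH is used.

### 3.4 The search centers: local optimality without qualification of the open constraints

When $\Omega$ has empty interior, there may be no feasible trial point at all. The local barrier search covers this case. Its analysis uses the following assumption at a point $\hat x\in X$.

**A4:** $X$ is thick at $\hat x$. On $X$ near $\hat x$, the functions $f$ and $h$ are finite and satisfy

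$$\max\{|f(x)-f(y)|,\ |h(x)-h(y)|\}\le\omega(\|x-y\|),$$

where $\omega$ is nondecreasing and $\omega(C2^{-i})/\sigma_i\to0$ for every $C>0$.

By (3), the condition on the functions holds whenever they are Lipschitz near $\hat x$. If $\sigma_i=1/(i+1)$, it holds for Hölder functions of any exponent. Any modulus $\omega$ that is prescribed in advance and tends to zero at $0$ is covered by $\sigma_i=2^{-i/2}+\omega(2^{-i/2})^{1/2}$. The condition on $X$ holds at every point of $\mathbb R^n$ or of a box with nonempty interior. Nothing is required of the geometry of $\Omega$.

The key fact is that every point near $\hat x$ is represented in $V_k$ to within the local threshold, at all late iterations.

**Lemma 3.9** *Assume A1 and A2, and let the local barrier search be used. Let A4 hold at a point $\hat x\in X$ in the closure of $V$. Then there are $\delta>0$ and $t_0$ such that, for all $t\ge t_0$,*

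$$h(z_t)\le h(y)+\sigma_{i_t}\qquad\text{for all }y\in X\cap B_\delta(\hat x),\tag{5}$$

$$f(z_t)\le f(y)+\sigma_{i_t}\qquad\text{for all }y\in \Omega\cap B_\delta(\hat x).\tag{6}$$

*Proof.* Let $\kappa,\rho$ be thickness constants of $X$ at $\hat x$, with $\rho$ so small that the bound in A4 holds on $X\cap B_\rho(\hat x)$. Choose $i_0$ such that

$$2^{2-i}/\kappa\le\sigma_i\quad\text{and}\quad\omega(2^{1-i}/\kappa)\le\sigma_i\qquad\text{for all }i\ge i_0.$$

Put $\delta=\min\{\rho/3,2^{-i_0}\}$, and choose $t_0$ so that $V_{k_{t_0}}$ meets $B_\delta(\hat x)$.

Fix $t\ge t_0$ and $y\in X\cap B_\delta(\hat x)$, and write $k=k_t$. Let $w$ be a point of $V_k$ nearest to $y$, and let $d=\|w-y\|$. Then $d<2\delta$ and $w\in B_\rho(\hat x)$. We claim that

$$h(w)-\eta_k(w)\le h(y)\qquad\text{and}\qquad f(w)-\eta_k(w)\le f(y).\tag{7}$$

This is clear if $d=0$. Otherwise, let $i$ be the integer with $2^{-i}\le\kappa d<2^{1-i}$. Since $\kappa d<2^{1-i_0}$, we have $i\ge i_0$. By thickness, $X\cap B_d(y)$ contains a cell $Q$ of level $i$. This cell is empty at iteration $k$, because a point of $W_k\cap Q$ would belong to $V_k$ and be closer to $y$ than $w$ is.

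Moreover, $Q\subseteq B_{2d}(w)$ and $2d<2^{2-i}/\kappa\le\sigma_i$. Hence $\ell_k(w)\le i$, and

$$\eta_k(w)\ge\sigma_i\ge\omega(2^{1-i}/\kappa)\ge\omega(d).$$

This proves (7).

Recall that $\eta_k(z_t)=\sigma_{i_t}$. If $z_t$ is admissible, (5) holds because $h(y)\ge0$. If it is not, then it minimizes $h-\eta_k$ over $V_k$, and (5) follows from (7). Finally, if $y\in\Omega$, the first inequality in (7) says that $w$ is admissible. So $z_t$ minimizes $f-\eta_k$ over a set containing $w$, and the second inequality gives (6). ■

**Theorem 3.10** *Assume A1 and A2, and let the local barrier search be used. Then $\{z_t\}$ has accumulation points, and they coincide with those of the sequence of points tried by this search. Let $\hat z\in X$ be any of them at which A4 holds. Then*

*(a) $\hat z$ is a local minimizer of $h$ over $X$;*

*(b) if $\hat z\in\Omega$, then $\hat z$ is a local minimizer of $f$ over $\Omega$.*

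*Proof.* By Lemma 3.4 and A2, the sequence $\{z_t\}$ is infinite and bounded, and $i_t\to\infty$. The point tried in round $t$ is within $\sigma_{i_t}+2^{-i_t}$ of $z_t$, which proves the first claim.

Apply Lemma 3.9 at $\hat z$, and pass to the limit in (5) and (6) along a subsequence converging to $\hat z$. By A4, $f$ and $h$ are continuous on $X$ near $\hat z$. We obtain $h(\hat z)\le h(y)$ on $X\cap B_\delta(\hat z)$ and $f(\hat z)\le f(y)$ on $\Omega\cap B_\delta(\hat z)$. ■

The search also strengthens the conclusion for the feasible incumbents of MADS-PB.

**Corollary 3.11** *In the setting of Theorem 3.10, suppose that $\hat z\in\Omega$ and that $\Omega$ is thick at $\hat z$. Then every accumulation point $\hat x\in\Omega$ of $\{x_k^F\}$ at which A4 holds is a local minimizer of (1).*

*Proof.* By Lemmas 3.4 and 3.5, there are feasible trial points $w$ arbitrarily close to $\hat z$. Each satisfies $f(\hat x)\le f(w)$, as in the proof of Theorem 3.7(a). Hence $f(\hat x)\le f(\hat z)$. Now apply Lemma 3.9 at $\hat x$, and let $z_t\to\hat z$ along a subsequence in (6). This gives $f(\hat z)\le f(y)$ for all $y\in\Omega$ near $\hat x$. ■

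Covering a ball of fixed radius to resolution $\varepsilon$ takes on the order of $\varepsilon^{-n}$ points. Near a sharp minimizer, the local barrier search uses far fewer as $\varepsilon\to0$. The growth condition below is meant for the unsquared violation. For example, it holds at the origin for $f(x)=|x_1|+x_2$ with the constraint $x_2=0$ and $h(x)=|x_2|$.

**Proposition 3.12** *In the setting of Theorem 3.10, let $\sigma_i=(i+1)2^{-i}$ and $\hat z\in\Omega$. Suppose that, for some $M,\mu,r>0$,*

$$f(x)+Mh(x)\ge f(\hat z)+\mu\|x-\hat z\|\qquad\text{for all }x\in X\cap B_r(\hat z).$$

*Then the number of rounds with $\varepsilon\le\|z_t-\hat z\|<r$ is $O(\log^{n+1}(1/\varepsilon))$ as $\varepsilon\to0$, with a constant that depends on the problem and the run.*

*Proof.* Put $A=(1+M)/\mu$, and take $y=\hat z$ in (5) and (6). If $t\ge t_0$ and $z_t\in B_r(\hat z)$, the growth condition gives $\|z_t-\hat z\|\le A\sigma_{i_t}$. If $i_t=i$, then $Q_t$ meets $B_{(A+1)\sigma_i}(\hat z)$. The cells $Q_t$ are distinct, so there are at most $(2(A+1)(i+1)+2)^n$ such rounds of level $i$. Finally, $\|z_t-\hat z\|\ge\varepsilon$ forces $\sigma_{i_t}\ge\varepsilon/A$, so $i_t=O(\log(1/\varepsilon))$. Summing over these levels gives the bound. ■

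### 3.5 The resulting hierarchy

Assume A1 and A2, and let $f$ and $h$ be locally Lipschitz on $X$. Multiscale polling, with any SEARCH or none, gives the following.

- **(i)** A limit of an infeasible refining subsequence at which $X$ is thick is Fréchet stationary for $h$ on $X$.
- **(ii)** If a limit of an infeasible refining subsequence is feasible and $\Omega$ is thick there, then a feasible point is found in finitely many iterations.
- **(iii)** A limit of a feasible refining subsequence at which $\Omega$ is thick is Fréchet stationary for (1).

The local barrier search adds three conclusions.

- **(iv)** An accumulation point of the search centers at which $X$ is thick is a local minimizer of $h$ on $X$.
- **(v)** If that point is feasible, it is a local minimizer of (1).
- **(vi)** If moreover $\Omega$ is thick there, then every accumulation point of the feasible incumbents at which $X$ is thick is a local minimizer of (1).

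## 4 Two limits on deterministic methods

Theorem 3.10 needs a modulus of continuity, and it speaks only of accumulation points. We show that no deterministic method avoids either restriction. Both proofs use a resisting oracle in the sense of [14].

Let $X$ be a unit cube, let $f$ be a fixed linear function, and let there be one constraint function $c\ge0$, so that $\Omega=\{x\in X:c(x)=0\}$. A *deterministic method* is any rule that, from its first $N$ queries and the values of $c$ at them, produces an output $u_N\in X$ and its next query in $X$. A *local solution* is a local minimizer of $c$ on $X$ which, if feasible, is also a local minimizer of $f$ on $\Omega$.

A deterministic instance of our algorithm that outputs its latest search center is such a method. By Theorem 3.10, it satisfies the hypotheses of both theorems below.

### 4.1 A continuous constraint

**Theorem 4.1** *Let $X=[0,1]^2$ and $f(x)=x_1$. Suppose that, for every Lipschitz $c\ge0$, the outputs of a deterministic method accumulate at some local solution. Then there is a continuous $c\ge0$ for which $\Omega$ is a segment and the outputs accumulate at a feasible point that is not Clarke stationary.*

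*Proof.* Let $a_0=(\frac14,\frac12)$, $a_1=(\frac34,\frac12)$, $L_1=1$ and $N_0=0$. We will choose points $a_{j+1}$ and constants $L_{j+1}\ge L_j$ with

$$\|a_{j+1}-a_{j-1}\|\le2^{-j-3}/L_j\qquad(j\ge1).\tag{8}$$

Each $a_j$ is then within $\frac18$ of $a_0$ or $a_1$, according to the parity of $j$. For $j\ge1$ define

$$G_j(x,s)=2^{-j}(2-s)+L_j\|x-(1-s)a_{j-1}-sa_j\|,$$

$$g_j(x)=\min_{0\le s\le1}G_j(x,s),\qquad \gamma_j=\min\{g_1,\dots,g_j\}.$$

These functions are Lipschitz. Also $g_j\ge2^{-j}=g_j(a_j)$, and $g_j\le2^{1-j}$ on the segment $[a_{j-1},a_j]$.

*The only local minimizer of $\gamma_j$ is $a_j$.* Let $x$ be a local minimizer, and let $i\le j$ be the largest index with $g_i(x)=\gamma_j(x)$. Then $x$ is a local minimizer of $g_i$. If $s$ attains the minimum defining $g_i(x)$, then $(x,s)$ is a local minimizer of the convex function $G_i$ on $X\times[0,1]$. It is therefore a global one, so $x=a_i$. If $i<j$, then $g_{i+1}(a_i)\le2^{-i}=\gamma_j(x)$, which contradicts the choice of $i$.

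*The inductive step.* Run the method on $\gamma_j$. By hypothesis, there is $N_j>N_{j-1}$ with $\|u_{N_j}-a_j\|\le2^{-j}$. Let $E_j$ be the set of the first $N_j$ queries. Finitely many lines cannot cover a ball, so we can choose $a_{j+1}$ satisfying (8) such that $[a_j,a_{j+1}]$ misses $E_j\setminus\{a_j\}$.

For $L_{j+1}\ge L_j$ large enough, we have $g_{j+1}\ge\gamma_j$ on $E_j\setminus\{a_j\}$ and $g_{j+1}(a_j)=2^{-j}=\gamma_j(a_j)$. Then $\gamma_{j+1}=\gamma_j$ on $E_j$. The two runs thus share their first $N_j$ queries, and $E_j\subseteq E_{j+1}$.

*The limit.* By (8) and $L_j\le L_{j+1}$,

$$G_j(x,1-s)\le G_{j+1}(x,s)+2^{1-j}+2^{-j-3}.$$

Hence $0\le\gamma_j-\gamma_{j+1}\le2^{2-j}$, and $\gamma_j$ converges uniformly to a continuous function $c=\inf_jg_j\ge0$. This function agrees with $\gamma_j$ on $E_j$, so the run on $c$ has the same outputs $u_{N_j}$. These accumulate at $a=\lim a_{2j}$ and at $b=\lim a_{2j+1}$, where $f(a)\le\frac38<\frac58\le f(b)$.

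Since $c\le2^{1-j}$ on $[a_{j-1},a_j]$, continuity gives $c=0$ on $[a,b]$. If $x\notin[a,b]$, then every $g_j(x)$ is positive and $\liminf_jg_j(x)\ge\operatorname{dist}(x,[a,b])>0$, so $c(x)>0$. Thus $\Omega=[a,b]$. The direction $a-b$ belongs to the Clarke tangent cone of this convex set at $b$, and $f$ strictly decreases along it. ■

### 4.2 A convex Lipschitz constraint

**Theorem 4.2** *Let $X=[0,1]^3$ and $f(x)=x_2$. Suppose that, for every convex Lipschitz $c\ge0$ with $\Omega\ne\emptyset$, the outputs of a deterministic method accumulate at some minimizer of $f$ over $\Omega$. Then, for some such $c$, the outputs do not converge.*

*Proof.* We first find a plane that the method never queries. Let $\mathcal C$ be the class of functions $\sup\{0,\alpha_1,\alpha_2,\dots\}$, where the $\alpha_i$ are affine with rational coefficients and tend to zero uniformly on $X$. A positive supremum of this kind is attained. So at any given point, the members of $\mathcal C$ take only countably many values. By induction on $N$, the set of points that the method can query on members of $\mathcal C$ is countable. Choose $\zeta\in(0,1)$ that is not the third coordinate of any of them.

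Take rationals $l_i,r_i\in[0,1]$ with $l_i<\zeta<r_i$, both tending to $\zeta$, and put

$$\gamma_0(x)=\sup_{i\ge1}\,2^{-i}\max\{l_i-x_3,\ x_3-r_i,\ 0\}.$$

This member of $\mathcal C$ vanishes exactly when $x_3=\zeta$. For $j\ge1$ let

$$\lambda_j(s)=\begin{cases}\frac12-4^{-j}(1+s)&\text{if $j$ is even,}\\ \frac12-4^{-j}(2-s)&\text{if $j$ is odd.}\end{cases}$$

On $[0,1]$ we have $0\le\lambda_1\le\lambda_2\le\dots\le\frac12$. Starting with $\varepsilon_1=\frac12$ and $N_0=0$, and given a rational $\varepsilon_j>0$, define

$$\gamma_j(x)=\max\{\gamma_{j-1}(x),\ \varepsilon_j(\lambda_j(x_1)-x_2)\}.$$

Then $\gamma_j\in\mathcal C$ is convex and Lipschitz, and its zero set is $\{x\in X:x_3=\zeta,\ x_2\ge\lambda_j(x_1)\}$. On this set $f$ has a unique minimizer, whose first coordinate is $1$ for even $j$ and $0$ for odd $j$.

Run the method on $\gamma_j$, and choose $N_j>N_{j-1}$ such that $u_{N_j}$ is within $\frac14$ of that minimizer. By the choice of $\zeta$, the function $\gamma_0$ is positive on the set $E_j$ of the first $N_j$ queries. Choose a positive rational

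$$\varepsilon_{j+1}\le\min\Big\{\varepsilon_j/2,\ \min_{x\in E_j}\gamma_0(x)\Big\}.$$

The function $c=\sup_j\gamma_j$ is convex and $1$-Lipschitz, and it vanishes at $(0,\frac12,\zeta)$. For $i>j$ and $x\in E_j$ we have $\varepsilon_i(\lambda_i(x_1)-x_2)\le\gamma_0(x)$, so $c=\gamma_j$ on $E_j$. The run on $c$ therefore has the same outputs $u_{N_j}$. Their first coordinates are at least $\frac34$ for even $j$ and at most $\frac14$ for odd $j$. ■

## 5 Discussion

The external constraint qualification and the density hypothesis of [6] can both be replaced by a rule for choosing one point in each frame. The rule is effective because the length of a probe depends on the sampling around the incumbent, so an incumbent that moves into unexplored territory triggers longer probes. The local barrier applies the same idea to the constraint violation, and it removes the remaining qualification on the open constraints.

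These results concern instances of MADS-PB that use the new rules. They make no claim about LTMADS alone. When $\Omega$ has empty interior, the approximate solutions are the search centers, which may be feasible only in the limit. As with other local methods, they may instead approach an infeasible local minimizer of $h$. Unlike [2], our optimality results do not cover discontinuous objectives.

The guarantees are asymptotic, and we report no numerical experiments. Each iteration has at most three extra trial points, but the number of cells to be filled at each level is exponential in $n$. Proposition 3.12 counts the evaluations of the local barrier search, not the iterations spent waiting for a fine enough mesh. In practice the new rules should be regarded as safeguards, used alongside the usual frames and model-based searches.
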